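# A Short Convergence Proof for the Fused Lasso Neural Network

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mohammadi proved that a one-layer projection neural network for the fused lasso signal approximator (FLSA) is Lyapunov stable, and that each trajectory converges to an equilibrium whose output solves FLSA. This paper derives stability and convergence from a single differential inequality, which says that the speed of the network decays exponentially. The proof does not need an equilibrium in advance. It uses no monotone mapping, convex potential, invariance principle, or convergent subsequence. It also yields an exponential rate that depends only on the length of the signal, although the equilibria need not be isolated. With one additional estimate, the argument extends to an arbitrary penalty matrix, at a rate depending only on that matrix.

*Index Terms*—Exponential convergence, fused lasso, Lyapunov stability, projection neural network.

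## I. Introduction

The fused lasso signal approximator (FLSA) estimates a sparse, piecewise constant signal from an observation $y\in\mathbb R^n$, $n\ge2$, by solving

$$\min_x\ F(x)=\tfrac12\|x-y\|^2+\lambda_1\|x\|_1+\lambda_2\|Dx\|_1. \tag{FLSA}$$

Here $\lambda_1,\lambda_2\ge0$, and $D\in\mathbb R^{(n-1)\times n}$ is the difference matrix, $(Dx)_i=x_i-x_{i+1}$. Mohammadi [1] introduced a network with $n-1$ neurons for this problem. His main result [1, Th. 1] is that the network is Lyapunov stable and converges from every initial point to an equilibrium whose output is the solution of FLSA.

The proof in [1] follows Xia [2]. It shows that a certain mapping is monotone and has a convex potential, and it builds from this potential a Lyapunov function centered at an equilibrium. It then applies LaSalle's principle, extracts a convergent subsequence, and centers a second Lyapunov function at the limit. The network is also an instance of the gradient projection flow of Antipin [3] and Bolte [4].

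The shortest earlier route known to us is to specialize the argument of Abbas and Attouch [5, Th. 4.2], whose step-size condition here becomes $\|D\|<2$. That route avoids the potential. It still requires the existence of an equilibrium, cocoercivity, a decreasing distance to each equilibrium, and Opial's argument on cluster points. Boţ and Csetnek [6] follow a similar scheme for nonexpansive mappings, and show along the way that the speed is nonincreasing.

The present proof looks only at the velocity. At each instant the network is governed by a submatrix $M$ of $D$, and the velocity of the unsaturated neurons lies in the range of $M$. The zero singular values of $M$ therefore play no role, and the speed decays exponentially. One integration then gives the existence of an equilibrium, convergence, and stability.

Several ingredients come from earlier work. Using the squared speed as a Lyapunov function is Krasovskii's method [7]. Deducing convergence of a neural network from the finite length of its trajectories appears in Forti and Tesi [8] and in Chen and Amari [9]. Balavoine *et al.* [10] analyzed a thresholding network through its active submatrices, with an exponential rate under a restricted isometry condition. The threshold $\|D\|<2$, used to absorb a cross term, is that of [5]. Constants taken over all submatrices are familiar from Hoffman's bound [11], and exponential decay of the cost along proximal gradient flows is known under a Polyak–Łojasiewicz condition [12]. The step that we have not found in this literature is the use of the range property to turn a nonincreasing speed into an exponentially decreasing one. No result from these papers is used below.

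This paper makes the following contributions.

1) It gives a short, self-contained proof of [1, Th. 1] for all data and all initial points.
2) The same proof gives exponential convergence, which [1] asserts only for $\lambda_1=0$.
3) A further estimate extends both conclusions to an arbitrary matrix $D$.

Section II recalls the network, Section III proves the main theorem, and Section IV treats other matrices. Section V concludes.

## II. Neurodynamic Model

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Let $P_\lambda$ clip each coordinate to $[-\lambda,\lambda]$, and let $S_\lambda(u)=u-P_\lambda(u)$ be soft thresholding. The network is as follows.

*State equation*

$$\dot z=f(z):=P_{\lambda_2}(z+Dx)-z \tag{1}$$

*Output equation*

$$x=S_{\lambda_1}(y-D^Tz). \tag{2}$$

These are equations (5) and (6) of [1], where $-Dx$ is denoted by $h(z)$. Both $P_\lambda$ and $S_\lambda$ are 1-Lipschitz, so $f$ is Lipschitz with constant $L=2+\|D\|^2$. Hence each initial point determines a unique $C^1$ trajectory on $[0,\infty)$.

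The first lemma is the usual verification of optimality. It holds for any matrix $D$.

*Lemma 1:* If $f(z)=0$, then the output $x$ of $z$ is the unique minimizer of $F$.

*Proof:* Coordinate by coordinate, one sees that

$$P_\lambda(u)^T\xi\le\lambda\|\xi\|_1,\quad\text{with equality for }\xi=S_\lambda(u). \tag{3}$$

For $u=y-D^Tz$ we have $S_{\lambda_1}(u)=x$ and $P_{\lambda_1}(u)=y-D^Tz-x$. For $u=z+Dx$ we have $P_{\lambda_2}(u)=z$ and $S_{\lambda_2}(u)=Dx$. Applying (3) to $\xi$ and to $D\xi$, respectively, and adding gives

$$(y-x)^T\xi\le\lambda_1\|\xi\|_1+\lambda_2\|D\xi\|_1,$$

with equality for $\xi=x$. Therefore

$$F(\xi)-F(x)\ge\tfrac12\|\xi-y\|^2-\tfrac12\|x-y\|^2+(y-x)^T(\xi-x)=\tfrac12\|\xi-x\|^2.\qquad\blacksquare$$

## III. Stability Analysis

*Definition 1:* A point $\bar z$ is an *equilibrium* if $f(\bar z)=0$. It is *Lyapunov stable* if $\sup_{t\ge0}\|z(t)-\bar z\|\to0$ as $z(0)\to\bar z$.

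*Definition 2:* A *mask* is a diagonal matrix with entries in $\{0,1\}$. There are finitely many matrices $ADB$ with $A$ and $B$ masks. Fix $\sigma\in(0,1]$, depending only on $D$, that is a lower bound for all their nonzero singular values.

From now on $v=\dot z$ is the velocity of a trajectory, and a dot denotes the right derivative. Recall that a continuous function whose right derivative is everywhere nonpositive is nonincreasing. The next lemma also holds for any matrix $D$.

*Lemma 2:* At each time $t\ge0$ there are masks $A$ and $B$ such that, with $M=ADB$,

$$\dot x=-BD^Tv,\qquad \dot v=-MD^Tv-(I-A)v, \tag{4}$$

$$Av=ADx=Mx. \tag{5}$$

*Proof:* Suppose that a scalar function $g$ has a right derivative at $t$. Then $P_\lambda(g)$ has right derivative $s\dot g$, where $s\in\{0,1\}$ is the slope of $P_\lambda$ just to the right of $g(t)$ if $\dot g\ge0$, and just to the left otherwise. Moreover, $s=1$ only if $P_\lambda(g(t))=g(t)$.

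Apply this to the coordinates of $y-D^Tz$, and let $I-B$ collect the slopes. This gives $\dot x=-BD^Tv$ and $Bx=x$. Next apply it to the coordinates of $z+Dx$, and let $A$ collect the slopes. This gives $\dot v=A(v+D\dot x)-v$ and $Av=ADx$. ∎

*Theorem 1:* Let $D$ be the difference matrix, and put $\kappa=(1-\|D\|/2)\sigma^2$. Then $\kappa>0$, and the following hold for all $y\in\mathbb R^n$ and $\lambda_1,\lambda_2\ge0$.

1) Every trajectory of (1) converges to an equilibrium $z^*$, and
$$\|z(t)-z^*\|\le\kappa^{-1}\|f(z(0))\|\,e^{-\kappa t}.$$
2) Every equilibrium is Lyapunov stable.
3) The output of $z^*$ is the unique solution of FLSA, and $x(t)$ converges to it.

*Proof:* For $u\ne0$,

$$4\|u\|^2-\|Du\|^2=2u_1^2+2u_n^2+\sum_{i=1}^{n-1}(u_i+u_{i+1})^2>0.$$

Thus $\|D\|<2$ and $\kappa>0$.

Fix a time, take $A,B,M$ from Lemma 2, and put $a=M^Tv$ and $b=(I-A)v$. By (5), $a=M^TAv=M^TMx$. The singular value decomposition of $M$ then gives $\|a\|\ge\sigma\|Mx\|=\sigma\|Av\|$. Hence

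$$\|a\|^2+\|b\|^2\ge\sigma^2\|v\|^2. \tag{6}$$

Since $a=BD^TAv$ and $B$ is a mask, $a^TD^TAv=\|a\|^2$. Using (4) and $v=Av+b$, we obtain

$$\begin{aligned}
v^T\dot v&=-\|a\|^2-a^TD^Tb-\|b\|^2\\
&\le-\bigl(1-\tfrac12\|D\|\bigr)\bigl(\|a\|^2+\|b\|^2\bigr)\le-\kappa\|v\|^2.
\end{aligned} \tag{7}$$

So $e^{2\kappa t}\|v(t)\|^2$ is nonincreasing, and

$$\int_t^\infty\|v(s)\|\,ds\le\kappa^{-1}\|f(z(0))\|\,e^{-\kappa t}. \tag{8}$$

Consequently $z(t)$ has a limit $z^*$ that satisfies the stated bound, and $f(z^*)=\lim v(t)=0$. This proves 1).

If $\bar z$ is any equilibrium, then $\|f(z(0))\|\le L\|z(0)-\bar z\|$. By (8) at time zero,

$$\|z(t)-\bar z\|\le(1+L/\kappa)\,\|z(0)-\bar z\|\qquad(t\ge0),$$

which proves 2). Statement 3) follows from Lemma 1 and the continuity of (2). ∎

*Remark 1:* The statement in [1] speaks of convergence to "a unique equilibrium." This must be read as saying that each trajectory has a single limit, which is what the proof in [1] establishes. The equilibrium set itself need not be a single point. For $y=0$ and $\lambda_1,\lambda_2>0$, every $z$ with $\|z\|_\infty\le\min(\lambda_1/2,\lambda_2)$ has output $x=0$ and is an equilibrium. By Lemma 1, all equilibria have the same output.

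## IV. Extension to Other Problems

Weighted total variation and trend filtering lead to the same network with a different matrix $D$ [1, Sec. IV]. The proof of Theorem 1 applies unchanged whenever $\|D\|<2$. For larger matrices, the cross term in (7) can be absorbed by adding a multiple of Fukushima's regularized gap function [13] to the squared speed. This section is not needed for FLSA itself.

*Theorem 2:* Let $D\in\mathbb R^{k\times n}$ be arbitrary, and let $y\in\mathbb R^n$ and $\lambda_1,\lambda_2\ge0$. Every equilibrium of (1) is Lyapunov stable. Every trajectory converges to an equilibrium $z^*$ whose output is the unique minimizer of $F$. Moreover, $\|z(t)-z^*\|\le Ce^{-\kappa't}$, where $\kappa'>0$ depends only on $D$, and $C$ may also depend on $y,\lambda_1,\lambda_2$, and $z(0)$.

*Proof:* Keep the notation $a,b$, and note that (6) did not use the bound on $\|D\|$. Put

$$K=\tfrac12\|D\|^2,\qquad c=\frac{\sigma^2}{8K+2},\qquad \kappa'=\frac{c}{1+K}\le\frac12.$$

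By (4),

$$\dot v=AD\dot x-b,\qquad v^TD\dot x=-\|\dot x\|^2,\qquad a=-\dot x-BD^Tb.$$

The last identity and (6) give

$$\sigma^2\|v\|^2\le2\|\dot x\|^2+(4K+1)\|b\|^2\le(8K+2)\bigl(\|\dot x\|^2+\tfrac12\|b\|^2\bigr).$$

Since $|b^TD\dot x|\le K\|\dot x\|^2+\tfrac12\|b\|^2$, it follows that

$$v^T\dot v=-\|\dot x\|^2-b^TD\dot x-\|b\|^2\le K\|\dot x\|^2-c\|v\|^2. \tag{9}$$

Let $r=Dx-v=S_{\lambda_2}(z+Dx)$. By (5), $Ar=0$, so $r^T\dot v=-r^Tv$. Together with $\dot r=D\dot x-\dot v$, this gives the derivative of the gap function:

$$\frac{d}{dt}\bigl(\tfrac12\|v\|^2+r^Tv\bigr)=-\|\dot x\|^2-r^Tv. \tag{10}$$

The term $r^Tv$ can be negative when $z$ lies outside the box $\Omega=[-\lambda_2,\lambda_2]^k$, so we bound it from below. Let $p=z+v=P_{\lambda_2}(z+Dx)$ and $u=S_{\lambda_2}(z(0))$. Solving $\dot z=p-z$ gives

$$z(t)-e^{-t}u=e^{-t}P_{\lambda_2}(z(0))+\int_0^te^{s-t}p(s)\,ds.$$

The right side is an average of points of $\Omega$, and so it lies in $\Omega$. In particular, $\rho=\sup_{t\ge0}\|r(t)\|$ is finite, and it stays bounded when $z(0)$ ranges over a bounded set. By (3), $r^T(z-e^{-t}u)\le\lambda_2\|r\|_1=r^Tp$. Hence

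$$m:=r^Tv+\rho\|u\|e^{-t}\ge0.$$

The added term has derivative equal to its own negative, so (10) remains true with $m$ in place of $r^Tv$ on both sides. Combining this with (9), the function $W=\tfrac12(1+K)\|v\|^2+Km$ satisfies

$$\dot W\le-c\|v\|^2-Km\le-2\kappa'W.$$

As $\|v\|^2\le2W$, we conclude that

$$\int_t^\infty\|v(s)\|\,ds\le Ce^{-\kappa't},\qquad C=\sqrt{2W(0)}/\kappa'.$$

Convergence to an equilibrium and optimality of its output follow as in Theorem 1.

Finally, let $\bar z$ be an equilibrium, so that $\bar z\in\Omega$. As $z(0)\to\bar z$, both $v(0)$ and $u$ tend to zero while $\rho$ stays bounded. Thus $C\to0$, and $\sup_t\|z(t)-\bar z\|\le\|z(0)-\bar z\|+C\to0$. ∎

If $\lambda_1=0$ and $D$ has full row rank, as in one-dimensional total variation denoising and trend filtering, there is exactly one equilibrium. Indeed, it is determined by $D^Tz^*=y-x^*$, where $x^*$ is the minimizer of $F$.

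## V. Conclusion

The stability and global convergence of the fused lasso network follow from the inequality $v^T\dot v\le-\kappa\|v\|^2$ for its velocity. This inequality rests on two facts: the difference matrix has norm less than two, and the unsaturated part of the velocity lies in the range of the active submatrix. The rate $\kappa$ is independent of the observation, the regularization parameters, and the initial point. Its dependence on $n$ has not been optimized.
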